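# One Deployment Suffices for Strategic Classification under Noisy Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** A microfoundation should let us predict the reaction to decision rules that have never been tried. We show that the noisy response model of Jagadeesan, Mendler-Dünner and Hardt does so without a parametric model of manipulation costs.

Suppose that every agent has a private translation-invariant cost function, drawn from an arbitrary unknown distribution that is independent of the features given the label. Then before-and-after records collected under a *single* linear classifier determine the entire distribution map. If the features have polynomial tails of high enough order, $n$ records yield the performative risk of every classifier, and hence a performatively optimal one, up to error $O(\sqrt{\log n/n})$. Up to the logarithm, this is the rate for agents who do not react at all. The noise level need not be known. For bounded features and a known noise level we obtain a polynomial rate whose exponent does not depend on the dimension.

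Under standard microfoundations the same task requires $\Omega(\epsilon^{-(m-1)/2})$ deployments in dimension $m$, even with unlimited data from each. One deployment also identifies the distribution map when costs are an arbitrary function of the features and label, for general classifier families. It does not when costs are both private and feature-dependent.

## 1 Introduction

Data gathered under one decision rule reflects how people adapted to that rule, so it can mislead us about any other. This was the objection of Lucas (1976) to econometric policy evaluation. The usual remedy is to find aspects of individual behavior that stay fixed when the rule changes, measure them, and deduce the reaction to a new rule.

In strategic classification (Hardt et al., 2016) the fixed aspects are the agents' costs of changing their features. These are hard to measure. They differ from person to person, and a perfectly informed agent reveals only the cheapest way to pass the classifier in use. A decision-maker must therefore postulate a form for the costs, or try many classifiers on the population.

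Jagadeesan, Mendler-Dünner and Hardt (2021) proposed *noisy response*, in which each agent best responds to a Gaussian perturbation of the classifier weights. They showed that it removes several degeneracies of the standard model. To use it for prediction, they suggest measuring the noise level and a common cost function in separate surveys. We ask whether the population's reaction to the status quo already contains what is needed.

### 1.1 Our work

We show that it does, even when no two agents share a cost function. A *record* consists of an agent's label and their features before and after responding.

#### 1.1.1 Many deployments under standard microfoundations

Suppose first that agents perceive the classifier exactly. Then finding an $\epsilon$-optimal linear classifier on $\mathbb R^m$ takes $\Omega(\epsilon^{-(m-1)/2})$ deployments, however many records each one provides (Proposition 1).

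#### 1.1.2 One deployment under noisy response

Under noisy response, the agents of one deployment respond to many different classifiers. We cannot simply reweight them, because we do not see which classifier an agent perceived. A record shows only one point of the perceived decision boundary, selected by a cost function that we know nothing about.

Our main observation is that this selection can be separated from the classifier. Among agents who made the same move, the density of landing points is a mixture of known functions, one for each direction of the perceived boundary, once the base density is divided out. The unknown costs enter only through the mixing measure, and that measure does not depend on the deployed classifier. Recovering it is a problem of tomography.

As a result, one deployment identifies the distribution map (Theorem 4). Our main result, Theorem 5, estimates the performative risk of all classifiers from that deployment. Its rates and constants are uniform over all distributions of cost functions with bounded reach. The costs need not be convex or differentiable, or belong to a class of bounded complexity.

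#### 1.1.3 The boundary of identification

These results let costs be private but take them to be independent of the features given the label. A revealed-preference argument handles the opposite case, where costs depend on the features and label in an arbitrary way and only the value of acceptance is private (Theorem 8). This includes the original noisy response model with any valid cost and any fraction of non-strategic agents. The two cases cannot be merged (Proposition 9).

### 1.2 Related work

Unknown costs are usually handled by repeated deployment (Dong et al., 2018; Lechner et al., 2023; Shao et al., 2023), as are unknown distribution maps (Jagadeesan et al., 2022). Jagadeesan et al. (2021, Section 3.3) use before-and-after responses in one dimension, for a wider class of agents than ours. They query $O(1/\epsilon)$ thresholds and $\tilde O(\epsilon^{-3})$ agents.

Three works that avoid repeated deployment are closest to ours.

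- Rosenfeld and Rosenfeld (2024) do not learn the cost. They minimize the worst-case risk over a given set of costs.
- Bracale et al. (2025) identify a common Bregman cost from one deployment when the benefit is known and strictly concave. They need only unpaired samples, but their assumptions exclude private costs and the binary reward of classification.
- Vo et al. (2026) also observe features before and after the response. They prove consistency of off-policy evaluation on a finite feature space, where costs are a known function times a log-normal scalar.

We are not aware of an earlier single-deployment guarantee for an unrestricted distribution of cost functions.

Several of our tools come from econometrics. Inverting a Radon-type transform to recover hidden heterogeneity, and the usefulness of heavy-tailed regressors in doing so, are familiar from random coefficient models (Beran et al., 1996; Hoderlein et al., 2010; Gautier and Kitamura, 2013). There the hidden object is a coefficient vector, whereas here it is a whole cost function. Our estimator uses the balancing weights of Kallus (2018) and Hirshberg and Wager (2021). In one dimension, Blomquist et al. (2021) show how little bunching at a single kink identifies, and Anagol et al. (2024) extract information from diffuse bunching.

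Theorem 8 is related to single-market identification by optimal transport (Chernozhukov et al., 2017). That approach specifies the distribution of all unobservables and imposes a twist condition. We do neither.

### 1.3 Setup and basic notation

Features lie in $\mathbb R^m$ with $m\ge2$, and $S$ is the unit sphere. For $\theta=(w,b)\in\mathbb R^{m+1}$ let $f_\theta(z)=\mathbf 1\{w\cdot z\ge b\}$. The decision-maker chooses from a compact set $\Theta$ on which $w\neq0$.

An agent has features $x$, a label $y\in\{0,1\}$, a value $\gamma\ge0$ for acceptance, and a cost $c(x,z)$ of moving to $z$. The cost is *valid*: it is continuous in $z$, zero at $z=x$, and strictly increasing along rays from $x$. The *reachable set* $\{z:c(x,z)\le\gamma\}$ is bounded.

When $\theta$ is deployed, the agent perceives $u=\theta+\eta$, where $\eta\sim\mathcal N(0,\sigma^2I)$ is independent of everything else. If $f_u$ rejects $x$ and accepts some reachable point, the agent moves to the cheapest accepted point $z$, with ties broken lexicographically. Otherwise $z=x$. The case $\sigma>0$ is noisy response and $\sigma=0$ is standard microfoundations. Agents with $\gamma=0$ are non-strategic.

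We write $\mathcal P(\theta)$ for the law of the record $(x,y,z)$. Its marginal on $(z,y)$ is the distribution map $\mathcal D(\theta)$ of Perdomo et al. (2020). The performative risk is $\mathrm{PR}(\theta)=\mathbb P_{\mathcal D(\theta)}[f_\theta(z)\ne y]$. The one deployed classifier is $\theta_0=(w_0,b_0)\in\Theta$.

**Assumption 1 (Private costs).** Each agent's cost has the form $c(x,z)=k(z-x)$. The pair $(k,\gamma)$ is random and independent of $x$ given $y$. There is a $D<\infty$ such that $k(v)\le\gamma$ implies $\|v\|\le D$.

The law of $(k,\gamma)$ is unknown, may depend on the label, and is otherwise unrestricted. For rates we also need a condition on the base distribution.

**Assumption 2 (Base distribution).** Both labels have positive probability, and given $y$ the features have a bounded density $p_y$. One of the following holds for both labels.

(a) *Polynomial tails.* We have $p_y(x)\ge c_0(1+\|x\|)^{-q}$ with $c_0>0$, and $\mathbb E\|x\|^N<\infty$ for some integer $N>(q+3m)/2$.

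(b) *Bounded support.* The density $p_y$ vanishes for $\|x\|>L_0$ and is at least $c_0>0$ on some ball of radius $r$.

For example, Student distributions with more than $4m+2$ degrees of freedom satisfy (a). The densities need not be known or smooth.

Below, $\Sigma\subset(0,\infty)$ is a compact interval of candidate noise levels. Constants $C$ may depend on $m,D,\Theta,\theta_0,\Sigma$ and the quantities in Assumption 2. They never depend on $n$, on $\theta\in\Theta$, or on the law of $(k,\gamma)$.

## 2 Limits of learning under standard microfoundations

With exact perception, deploying $(w,b)$ shows how cheaply agents can advance along $w$. It can miss a cheap manipulation in a nearby direction.

**Proposition 1.** *Let $\sigma=0$ and $\Theta=\{(e,1):e\in S\}$. There is a base distribution satisfying Assumption 2(a) for which the following holds. Suppose a randomized adaptive procedure returns an $\epsilon$-optimal classifier with probability at least $1/2$ for every population satisfying Assumption 1 with $D=2$. Then it makes $\Omega(\epsilon^{-(m-1)/2})$ deployments in the worst case, even if each deployment reveals $\mathcal P(\theta)$ exactly.*

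The proof, in Appendix A, hides a small bump on the unit ball of the cost.

## 3 Learning from one deployment under noisy response

Throughout this section $\sigma>0$, Assumption 1 holds, and the deployed intercept satisfies $b_0\ne0$. The two labels are treated separately, so we usually condition on $y$ and omit it. All proofs are in Appendix B.

### 3.1 Separating the costs from the classifier

Write the perceived halfspace as $\{z:e\cdot z\ge s\}$ with $e\in S$. Let $\varphi$ and $\varphi_m$ be the standard Gaussian densities on $\mathbb R$ and $\mathbb R^m$. When $\sigma=1$, polar coordinates show that $(e,s)$ has density

$$
\nu_\theta(e,s)=\int_0^\infty\rho^m\varphi_m(\rho e-w)\,\varphi(\rho s-b)\,d\rho
=\frac{\exp(-\|\theta\|^2/2)}{(2\pi(1+s^2))^{(m+1)/2}}\;\Psi\!\left(\frac{w\cdot e+bs}{\sqrt{1+s^2}}\right), \tag{1}
$$

where $\Psi(a)=\int_0^\infty\rho^m\exp(a\rho-\rho^2/2)\,d\rho$. For general $\sigma$ the density is $\nu_{\theta/\sigma}$. Define

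$$K_\theta(e,z)=\nu_\theta(e,\,e\cdot z).$$

This is the density of perceiving the boundary that has normal $e$ and passes through $z$. Let $v=z-x$ denote the agent's displacement.

**Lemma 2.** *There is a nonnegative measure $\Lambda$ on $S\times\{v:0<\|v\|\le D\}$, of mass at most $D|S|$ and independent of $\theta$, $\sigma$ and $x$, such that for all bounded measurable $\psi$,*

$$\mathbb E_{\mathcal P(\theta)}\big[\psi(v)\mathbf 1\{v\neq0\}\mid x\big]=\int\psi(v)\,K_{\theta/\sigma}(e,x+v)\,\Lambda(de,dv).$$

Thus $\Lambda$ is a policy-invariant quantity of the kind Lucas asked for. In particular, the acceptance rate $\mathrm{Acc}(\theta)=\mathbb E_{\mathcal P(\theta)}f_\theta(z)$ is

$$
\mathrm{Acc}(\theta)=\mathbb Ef_\theta(x)+\mathbb E_x\!\int T_{\theta,\sigma}(e,x,v)\,\Lambda(de,dv),
\qquad
T_{\theta,\sigma}(e,x,v)=\big(f_\theta(x+v)-f_\theta(x)\big)K_{\theta/\sigma}(e,x+v). \tag{2}
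$$

### 3.2 Identifying the distribution map

The records show $v$ but not $e$. The next lemma says that any smooth function of the hidden direction $e$ can be reproduced by weighting the observed landing point $z$. It does so for two candidate noise levels at once, which will remove the need to know $\sigma$.

For $\tau,\tau'\in\Sigma$ put

$$K^{(1)}=K_{\theta_0/\tau},\qquad K^{(2)}=\frac{K_{\theta_0/\tau'}-K_{\theta_0/\tau}}{\tau'-\tau},$$

where the quotient is read as a derivative if $\tau=\tau'$.

**Lemma 3 (Inversion).** *Let $N>m$ be an integer. For all $\tau,\tau'\in\Sigma$ and all real $t_1,t_2\in C^N(S)$, there is a continuous $A:\mathbb R^m\to\mathbb R$ with*

$$\int A(z)K^{(j)}(e,z)\,dz=t_j(e)\qquad(e\in S,\ j=1,2)$$

*and $|A(z)|\le C\big(\|t_1\|_{C^N}+\|t_2\|_{C^N}\big)(1+\|z\|)^{-N}$.*

**Theorem 4.** *Consider two populations satisfying Assumption 1, possibly with different noise levels. Suppose that for each label the features have a density that is positive on some ball. If the populations have the same $\mathcal P(\theta_0)$, then they have the same $\mathcal P(\theta)$ for every $\theta$. If a positive fraction of agents moves, they also have the same noise level.*

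### 3.3 Estimating the performative risk

We now state the main result.

**Theorem 5.** *Under Assumptions 1 and 2, there is an estimator $\widehat{\mathrm{PR}}$, computed from $n\ge2$ independent records drawn from $\mathcal P(\theta_0)$, such that with probability at least $1-1/n$,*

$$\sup_{\theta\in\Theta}\big|\widehat{\mathrm{PR}}(\theta)-\mathrm{PR}(\theta)\big|\le C\left(\frac{\log n}{n}\right)^{\alpha/2}.$$

*(a) Under Assumption 2(a), $\alpha=1$. The estimator needs only an interval $\Sigma$ containing $\sigma$.*

*(b) Under Assumption 2(b), with $\sigma$ known, $\alpha>0$ depends only on $r$ and $L_0+D$.*

*In both cases a minimizer of $\widehat{\mathrm{PR}}$ is performatively optimal up to twice this bound.*

The rate in (a) is optimal up to the logarithm, since estimating $\mathrm{PR}(\theta_0)$ for non-strategic agents already amounts to estimating a Bernoulli mean. With noisy response, the populations used in Proposition 1 require one deployment and $\tilde O(\epsilon^{-2})$ records.

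**The estimator.** We estimate neither the costs nor the base density. Fix $\theta$, a pair $\tau,\tau'\in\Sigma$, and $n$ records $(x_i,v_i)$ with the same label. For a displacement $v$, define the residual

$$R_{\kappa}(a,x)(e)=a\,K_{\theta_0/\kappa}(e,x+v)-T_{\theta,\kappa}(e,x,v).$$

Let $a(v)\in\mathbb R^n$ solve the strictly convex program

$$
J(v)=\min_{a\in\mathbb R^n}\left\{\max_{\kappa\in\{\tau,\tau'\}}\Big\|\frac1n\sum_{i}R_\kappa(a_i,x_i)\Big\|_{C(S)}^2+\frac{\|a\|^2}{n^2}\right\}.
$$

The basic estimate is

$$\widehat{\mathrm{Acc}}(\theta;\tau,\tau')=\frac1n\sum_if_\theta(x_i)+\frac1n\sum_{i:\,v_i\ne0}a_i(v_i). \tag{3}$$

It performs as well as the best weight function would, and we do not have to know that function.

**Lemma 6.** *If $\sigma\in\{\tau,\tau'\}$, the mean squared error of (3) is at most*

$$
C\sup_{\|v\|\le D}\ \inf_{h\in L^2(p)}\left\{\max_{\kappa\in\{\tau,\tau'\}}\big\|\mathbb E\,R_\kappa(h(x),x)\big\|_{C(S)}^2+\frac1n\,\mathbb E\big[(1+h(x)^2)(1+\|x\|)^{2m}\big]\right\}.
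$$

With polynomial tails, Lemma 3 supplies a weight function with zero bias and finite variance. With bounded support it cannot be used, because $A$ extends beyond the data. We use a stability estimate in its place.

**Lemma 7.** *Let $L\ge1$, and let $B\subset\{\|z\|\le L\}$ be a ball of radius $r$. For a signed measure $\mu$ on $S$ of total variation at most $1$, put $F_\theta(z)=\int K_{\theta/\sigma}(e,z)\,\mu(de)$. There is an $\alpha\in(0,1)$, depending only on $r$ and $L$, such that*

$$|F_\theta(z)|\le C\,\|F_{\theta_0}\|_{L^2(B)}^{\alpha}\qquad(\theta\in\Theta,\ \|z\|\le L),$$

*with $C$ independent of $\mu$ and of the position of $B$.*

The final estimator takes medians of (3) over blocks of records. It then selects the candidate $\tau$ whose estimates vary least with $\tau'$.

## 4 Costs that depend on the features

### 4.1 Identification by revealed preference

We now drop translation invariance. We also allow any jointly measurable family $(f_\theta)_{\theta\in\mathbb R^d}$ with closed acceptance regions.

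**Assumption 3 (Feature-determined costs).** The cost is a fixed measurable function of $(x,y,z)$. The law of $\gamma$ given $(x,y)$ is arbitrary. For each $(x,y)$ and almost every $u$, there is at most one cheapest point accepted by $f_u$.

For linear classifiers the last condition holds for every valid cost (Appendix C.1).

**Theorem 8.** *Let two populations satisfy Assumption 3 with the same $\sigma>0$. If they have the same $\mathcal P(\theta_0)$ for some $\theta_0$, then they have the same $\mathcal P(\theta)$ for every $\theta$.*

We know the distribution of perceptions and observe the distribution of destinations, but not how the two are matched. The proof shows that only one matching is consistent with cost minimization.

### 4.2 Private and feature-dependent costs together

Theorems 4 and 8 restrict heterogeneity in different ways, and some restriction is necessary.

**Proposition 9.** *Let $m=2$, and fix $\theta_0$ and $\sigma>0$. There are two populations with the same $\mathcal P(\theta_0)$ but different $\mathrm{PR}(\theta)$ for some linear classifier $\theta$. In both, every agent has one of six fixed convex translation-invariant costs, and the law of $(k,\gamma)$ is allowed to depend on $x$.*

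The obstruction resembles the non-identifiability of competing risks (Tsiatis, 1975). We see which manipulation was cheapest, but not what it was compared with.

## 5 Discussion

Noisy response was proposed because it describes aggregate behavior better than the standard model. Our results add a statistical reason to adopt it. Misperception makes the population respond to classifiers that the decision-maker never deployed, and those responses can be recovered without knowing the agents' costs.

The results have several limits.

- They require each agent's features from before the deployment, and they rely on the form of the perception noise.
- We have not tracked how the constants depend on $m$ and $\sigma$. They should be expected to grow rapidly as $\sigma\to0$, since distant classifiers are then rarely perceived.
- Our search over $\Theta$ is exhaustive.
- For unbounded features with light tails, and for feature-determined costs, we prove identification but no rate.

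The best exponent for bounded features remains open, as does the question of what can be learned from unpaired samples.

## Appendix A. Proof for Section 2

**Proof of Proposition 1.** Let $x$ have a rotation-invariant Student distribution with $4m+3$ degrees of freedom, and let $y$ be an independent fair coin. Agents with $y=0$ are non-strategic. Agents with $y=1$ have $\gamma=1$, and their cost is the norm with unit ball $Q$. Writing $h_Q(e)=\max_{v\in Q}e\cdot v$, we have

$$\mathrm{PR}(e,1)=\tfrac12\mathbb P[e\cdot x\ge1]+\tfrac12\mathbb P[e\cdot x<1-h_Q(e)].$$

For $\zeta\in S$ and $\delta\in(0,1]$, let $Q_\zeta$ be the convex hull of the Euclidean unit ball and the points $\pm(1+\delta)\zeta$. Put $U_\zeta=\{e\in S:(1+\delta)|e\cdot\zeta|\ge1\}$.

If $e\notin U_\zeta$, the unique maximizer of $e\cdot v$ over $Q_\zeta$ is $e$. So every classifier with normal $e$ produces the same records under $Q_\zeta$ as under the Euclidean ball. Moreover, under $Q_\zeta$,

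$$\mathrm{PR}(e,1)-\mathrm{PR}(\zeta,1)=\tfrac12\mathbb P[-\delta\le x_1<0].$$

This exceeds $\epsilon$ when $\delta=C\epsilon$ and $\epsilon$ is small.

Each $U_\zeta$ consists of two caps of angular radius $O(\sqrt\delta)$. Hence we can choose $M=\Omega(\epsilon^{-(m-1)/2})$ values of $\zeta$ for which the sets $U_\zeta$ are disjoint.

Fix the random seed of a procedure making at most $j$ deployments, and run it on the Euclidean ball. Its deployments and its output meet at most $j+1$ of these sets. For every other $\zeta$, the run on $Q_\zeta$ is identical and the output is not $\epsilon$-optimal. Averaging over the seed and over $\zeta$ gives $(j+1)/M\ge1/2$. ∎

## Appendix B. Proofs for Section 3

We use two properties of $K$. Both hold uniformly for $\theta$ in a bounded set.

**(K1)** For every integer $N\ge0$,

$$\|K_\theta(\cdot,z)\|_{C^N(S)}+\|\nabla_\theta K_\theta(\cdot,z)\|_{C^N(S)}\le C_N(1+\|z\|)^N.$$

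Indeed, the second expression in (1) shows that every derivative of $\nu$ in $(\theta,e,s)$ is bounded. The chain rule gives the claim.

**(K2)** The map $z\mapsto K_\theta(e,z)$ extends holomorphically to the tube $\|\mathrm{Im}\,z\|<1/2$, where it is bounded uniformly in $e$.

This follows from the first expression in (1), because $|\varphi(\rho e\cdot z-b)|\le\exp(\rho^2/8)$ on the tube.

### B.1 Proof of Lemma 2

Let $g=s-e\cdot x$. The agent minimizes $k(v)$ subject to $e\cdot v\ge g$, so the displacement is a function $V(k,\gamma,e,g)$.

Suppose $V\ne0$. Then $e\cdot V=g$, since otherwise a slightly shorter move would be accepted and strictly cheaper. In particular $0<g\le D$ and $s=e\cdot(x+V)$. By independence, the expectation in the lemma equals

$$\mathbb E_{k,\gamma}\int_S\int_0^D\psi(V)\,\mathbf 1\{V\ne0\}\;\nu_{\theta/\sigma}\big(e,\,e\cdot(x+V)\big)\,dg\,de.$$

Restrict the measure $\mathrm{Law}(k,\gamma)\otimes de\otimes dg$ to $\{V\neq0\}$, and let $\Lambda$ be its image under the map $(e,V)$. ∎

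### B.2 Proof of Lemma 3

Define $\nu^{(1)},\nu^{(2)}$ from $\nu$ in the same way that $K^{(1)},K^{(2)}$ are defined from $K$.

**Step 1: linear independence.** We claim that for all $e,\tau,\tau'$, the four functions

$$s\mapsto\nu^{(j)}(e,s),\qquad s\mapsto\nu^{(j)}(-e,-s)\qquad(j=1,2)$$

are linearly independent.

Remove their common factor $(1+s^2)^{-(m+1)/2}$, and put $a=(w_0\cdot e+b_0s)/\sqrt{1+s^2}$. By (1), they then span the same space as

- $\Psi(\pm a/\tau)$ and $\Psi(\pm a/\tau')$, if $\tau\ne\tau'$;
- $\Psi(\pm a/\tau)$ and $a\Psi'(\pm a/\tau)$, if $\tau=\tau'$.

As $s$ varies, $a$ covers the nonempty interval $(-|b_0|,|b_0|)$. The function $\Psi$ is entire and all its Taylor coefficients are positive. A linear relation among the functions would therefore give one among the four sequences $(\pm1/\tau)^l,(\pm1/\tau')^l$ in the first case, or $(\pm1/\tau)^l,\ l(\pm1/\tau)^l$ in the second, indexed by $l\ge0$. In both cases these sequences are linearly independent.

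**Step 2: a Gram matrix.** By (1),

$$\frac1{2\pi}\int\nu_\theta(e,s)\exp(i\omega s)\,ds=\frac1{2\pi}\int_0^\infty\rho^{m-1}\varphi_m(\rho e-w)\exp\Big(\frac{i\omega b}{\rho}-\frac{\omega^2}{2\rho^2}\Big)d\rho .$$

This function is smooth in $(\theta,e,\omega)$ for $\omega\ne0$. Both it and its $\theta$-gradient are integrable in $\omega$.

Let $G_j(e,\omega)$ be the corresponding transform of $\nu^{(j)}$. A difference quotient is an average of derivatives, so $G_j$ and its derivatives in $(e,\omega)$ are jointly continuous in $(e,\omega,\tau,\tau')$ for $\omega\ne0$. Fourier inversion gives

$$K^{(j)}(e,z)=\int_{\mathbb R}G_j(e,\omega)\exp(-i\omega e\cdot z)\,d\omega. \tag{4}$$

Form the column vector

$$\mathbf g(e,\omega)=\big(G_1(e,\omega),\,G_2(e,\omega),\,G_1(-e,-\omega),\,G_2(-e,-\omega)\big).$$

Its entries are the transforms of the four functions in Step 1, so they are linearly independent. Hence for each $(e,\tau,\tau')$, the matrix $\int_{1/R\le|\omega|\le R}\mathbf g\mathbf g^*d\omega$ is positive definite for all large $R$. This condition is open in $(e,\tau,\tau')$ and monotone in $R$. By compactness, one $R$ works on all of $S\times\Sigma^2$.

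Choose an even smooth $\chi\ge0$, compactly supported in $\mathbb R\setminus\{0\}$, that equals $1$ for $1/R\le|\omega|\le R$. Then

$$\Gamma(e)=\int\chi(\omega)\,\mathbf g(e,\omega)\,\mathbf g(e,\omega)^*\,d\omega$$

is uniformly positive definite, and $\Gamma^{-1}$ is bounded in $C^N(S)$ uniformly in $\tau,\tau'$.

**Step 3: the weight function.** Put $\mathbf t(e)=(t_1(e),t_2(e),t_1(-e),t_2(-e))$ and define

$$\hat A(\omega e)=\chi(\omega)\,\mathbf g(e,\omega)^*\,\Gamma(e)^{-1}\,\mathbf t(e).$$

Let $\Pi$ exchange the first two coordinates with the last two. Then

$$\mathbf g(-e,-\omega)=\Pi\mathbf g(e,\omega),\qquad \Gamma(-e)=\Pi\Gamma(e)\Pi,\qquad \mathbf t(-e)=\Pi\mathbf t(e).$$

So the definition is unchanged by $(e,\omega)\mapsto(-e,-\omega)$, and $\hat A$ is a well-defined function on $\mathbb R^m$. It is supported in a fixed annulus, and $\|\hat A\|_{C^N}\le C(\|t_1\|_{C^N}+\|t_2\|_{C^N})$.

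Its inverse Fourier transform $A$ therefore has the stated decay. In particular $A$ is integrable and $\hat A(\xi)=\int A(z)\exp(-i\xi\cdot z)\,dz$. By (4) and Fubini's theorem,

$$\int A(z)K^{(j)}(e,z)\,dz=\int G_j(e,\omega)\hat A(\omega e)\,d\omega=\big[\Gamma(e)\Gamma(e)^{-1}\mathbf t(e)\big]_j=t_j(e).$$

Finally, replace $A$ by its real part. ∎

### B.3 Proof of Theorem 4

The base distribution is a marginal of $\mathcal P(\theta_0)$, so the two populations share it. Fix a label, and let $(\Lambda,\sigma)$ and $(\Lambda',\sigma')$ describe the two populations. Suppose $p>0$ on the ball with center $x_0$ and radius $r$. We claim that for all bounded measurable $\psi$ and all $z\in\mathbb R^m$,

$$\int\psi(v)K_{\theta_0/\sigma}(e,z)\,d\Lambda=\int\psi(v)K_{\theta_0/\sigma'}(e,z)\,d\Lambda'. \tag{5}$$

By linearity we may assume that $\psi$ is supported within distance $r/2$ of a point $v_0$. Let $\phi$ be a bounded test function supported within distance $r/2$ of $x_0+v_0$. Consider the observable quantity

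$$\mathbf 1\{v\ne0\}\,\psi(v)\,\phi(x+v)/p(x).$$

By Lemma 2, its expectation in each population is the integral of $\phi$ against the corresponding side of (5). So (5) holds near $x_0+v_0$. Both sides are real analytic by (K2), so it holds everywhere.

Suppose $\sigma=\sigma'$. Integrating (5) against the functions $A$ of Lemma 3 gives $\int\psi(v)t(e)\,d\Lambda=\int\psi(v)t(e)\,d\Lambda'$ for all smooth $t$. Hence $\Lambda=\Lambda'$.

Suppose $\sigma\ne\sigma'$. Lemma 3 provides an $A$ with $\int AK_{\theta_0/\sigma}\,dz\equiv1$ and $\int AK_{\theta_0/\sigma'}\,dz\equiv-1$. Taking $\psi=1$ in (5) shows that $\Lambda=\Lambda'=0$, so nobody with this label moves.

In both cases Lemma 2 gives the same $\mathcal P(\theta)$ for every $\theta$. ∎

### B.4 Proof of Lemma 6

Condition on $x_1,\dots,x_n$. The functions $a_i(\cdot)$ are then fixed and the $v_i$ are independent. By Lemma 2, the conditional mean of (3) is

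$$\frac1n\sum_if_\theta(x_i)+\int\frac1n\sum_ia_i(v)K_{\theta_0/\sigma}(e,x_i+v)\,d\Lambda.$$

By the same lemma and the definition of $J$, this differs from $\frac1n\sum_i\mathbb E_{\mathcal P(\theta)}[f_\theta(z)\mid x_i]$ by at most $\int\sqrt{J(v)}\,d\Lambda$. The latter average has mean $\mathrm{Acc}(\theta)$ and variance at most $1/n$.

Since $K$ is bounded, the conditional variance of (3) is at most

$$\frac1{n^2}\sum_i\int a_i(v)^2K_{\theta_0/\sigma}(e,x_i+v)\,d\Lambda\le C\int J(v)\,d\Lambda .$$

The measure $\Lambda$ has bounded mass, so the mean squared error is at most $C/n+C\sup_{\|v\|\le D}\mathbb EJ(v)$.

To bound $\mathbb EJ(v)$, insert $a_i=h(x_i)$ into the program. The penalty has expectation $\mathbb Eh^2/n$. The functions $R_\kappa(h(x_i),x_i)$ are i.i.d. elements of the Sobolev space $H^m(S)$, a Hilbert space that embeds continuously in $C(S)$. Therefore

$$\mathbb E\Big\|\frac1n\sum_iR_\kappa(h(x_i),x_i)-\mathbb ER_\kappa(h(x),x)\Big\|_{C(S)}^2\le\frac Cn\,\mathbb E\|R_\kappa(h(x),x)\|_{H^m}^2.$$

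By (K1), the right side is at most $\frac Cn\mathbb E[(1+h(x)^2)(1+\|x\|)^{2m}]$. Summing over the two values of $\kappa$ finishes the proof. ∎

### B.5 Proof of Lemma 7

Divide all parameters by $\sigma$, so that $\sigma=1$. By (K2), $F_\theta$ is holomorphic and bounded by $C$ on the tube $\|\mathrm{Im}\,z\|<1/2$. So it suffices to show that $\|F_{\theta_0}\|_{L^2(B)}\le\epsilon$ implies $|F_\theta(z)|\le C\epsilon^\alpha$ for $\epsilon\in(0,1]$.

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form, with $r'=\min(r,1/16)$.

> **(P)** There is a $\beta=\beta(r,L)\in(0,1)$ with this property. If $G$ is holomorphic with $|G|\le1$ on the strip $|\mathrm{Im}\,t|<1/2$, and $|G|\le\delta\le1$ on $[-r',r']$, then $|G|\le\delta^\beta$ on the rectangle $|\mathrm{Re}\,t|\le2L$, $|\mathrm{Im}\,t|\le1/4$.

Here $\beta$ is the minimum over the rectangle of the harmonic measure of $[-r',r']$ in the slit strip. We apply (P) to restrictions of $F_\theta/C$ to lines.

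**Step 1: from $B$ to the origin.** Every point of $B$ lies in a ball $B'\subset B$ of radius $\lambda=r\epsilon^{1/m}$. On $B'$, the function $F_{\theta_0}$ is within $C\lambda^m$ of a polynomial of degree less than $m$. For such polynomials, the supremum on $B'$ is at most $C\lambda^{-m/2}$ times the $L^2(B')$ norm. Thus

$$\sup_B|F_{\theta_0}|\le C(\lambda^{-m/2}\epsilon+\lambda^m)\le C\epsilon^{1/2}.$$

Apply (P) on lines through the center of $B$, and then on lines through the origin. With $\epsilon_1=\epsilon^{\beta^2/2}$ we obtain

$$|F_{\theta_0}(t\zeta)|\le C\epsilon_1\qquad(\zeta\in S,\ t\in\mathbb C,\ |t|\le1/4). \tag{6}$$

**Step 2: moments.** For a function $P$ on $\mathbb R^m$ write

$$\langle P\rangle=\int_S\int_0^\infty P(\rho e)\,\rho^m\varphi_m(\rho e-w_0)\,d\rho\,\mu(de).$$

We denote the argument of $P$ by $\xi$, so that $F_{\theta_0}(z)=\langle\varphi(\xi\cdot z-b_0)\rangle$. Let

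$$M_l=\frac1{\sqrt{l!}}\sup_{\zeta_1,\dots,\zeta_l\in S}\Big|\Big\langle\prod_{i=1}^l\xi\cdot\zeta_i\Big\rangle\Big|.$$

A symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach, 1938). So we may take all the $\zeta_i$ equal.

We have $\varphi(s-b_0)=\varphi(b_0)\sum_lh_ls^l/\sqrt{l!}$, where $h_l$ is the $l$-th orthonormal Hermite polynomial evaluated at $b_0$. Cauchy's estimate and (6) give

$$|h_l|\,M_l\le C4^l\epsilon_1. \tag{7}$$

Some $h_l$ may be tiny or zero, so (7) alone does not control every moment. To fill the gaps, let $P$ be a homogeneous polynomial of degree $l$. Integration by parts in $\rho$ gives

$$(m+l+1)\langle P\rangle=\langle P\,\|\xi\|^2\rangle-\langle P\;\xi\cdot w_0\rangle .$$

Since $\sqrt{(l+1)(l+2)}\le m+l+1$, it follows that

$$M_l\le m\,M_{l+2}+\|w_0\|\,M_{l+1}. \tag{8}$$

It now suffices to find two consecutive Hermite values near index $l$ that are not too small. They satisfy $h_0=1$ and

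$$\sqrt{j+1}\,h_{j+1}=b_0h_j-\sqrt j\,h_{j-1}.$$

With $H_j=\max(|h_j|,|h_{j+1}|)$, this recurrence gives $H_{j-1}\le\big(1+(1+|b_0|)/\sqrt j\big)H_j$. Hence

$$H_j\ge\exp\big(-2(1+|b_0|)\sqrt j\big).$$

Choose $i\in\{l+1,l+2\}$ with $|h_i|=H_{l+1}$. By the recurrence, one of $|h_{i-1}|$ and $|h_{i+1}|$ is at least $|b_0||h_i|/(2\sqrt{i+1})$. Because $b_0\neq0$, there is thus a $j\in\{l,l+1,l+2\}$ with $\min(|h_j|,|h_{j+1}|)\ge2^{-l}/C$.

Then (7) bounds $M_j$ and $M_{j+1}$ by $C8^l\epsilon_1$. At most two applications of (8) give

$$M_l\le C8^l\epsilon_1\qquad\text{for all }l\ge0. \tag{9}$$

**Step 3: from $\theta_0$ to $\theta$.** Let $\|z\|\le1/16$ and $\Delta=w-w_0+bz$. Up to a bounded factor depending only on $\theta$ and $\theta_0$, the value $F_\theta(z)$ equals

$$\big\langle\exp\big(\xi\cdot\Delta-(\xi\cdot z)^2/2\big)\big\rangle.$$

Expand both exponentials. This is justified by dominated convergence, since $\exp(\|\xi\|\|\Delta\|+\|\xi\|^2/512)$ is integrable against the Gaussian weight. Using (9) and the inequality $(i+2j)!\le2^i16^j\,i!\,(j!)^2$, we get

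$$
|F_\theta(z)|\le C\sum_{i,j\ge0}\frac{\|\Delta\|^i\|z\|^{2j}\sqrt{(i+2j)!}}{i!\,j!\,2^j}M_{i+2j}
\le C\epsilon_1\sum_i\frac{(8\sqrt2\,\|\Delta\|)^i}{\sqrt{i!}}\sum_j(128\|z\|^2)^j\le C\epsilon_1 .
$$

A last application of (P), on lines through the origin, gives $|F_\theta(z)|\le C\epsilon_1^\beta$ for $\|z\|\le L$. So $\alpha=\beta^3/2$ works. ∎

### B.6 Proof of Theorem 5

We first show that (3) has mean squared error at most $Cn^{-\alpha}$ whenever $\sigma\in\{\tau,\tau'\}$. Fix $\theta$ and $\|v\|\le D$, and let $t^\kappa(e)=\mathbb E_xT_{\theta,\kappa}(e,x,v)$.

**Case (a).** By (K1) and the moment assumption, $t^\kappa$ and $\partial_\kappa t^\kappa$ are bounded in $C^N(S)$. Apply Lemma 3 with $t_1=t^\tau$ and with $t_2$ the difference quotient of $t^\kappa$ between $\tau$ and $\tau'$. Set

$$h(x)=A(x+v)/p(x).$$

Then $\mathbb ER_\kappa(h(x),x)=0$ for both $\kappa=\tau$ and $\kappa=\tau'$. Since $2N>q+3m$,

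$$\mathbb E\big[h(x)^2(1+\|x\|)^{2m}\big]\le C\int(1+\|x\|)^{q+2m-2N}dx\le C.$$

Integrability of $p$ forces $q>m$, so $N>2m$ and $\mathbb E(1+\|x\|)^{2m}\le C$ as well. Lemma 6 now gives mean squared error $C/n$.

**Case (b).** Here $\Sigma=\{\sigma\}$. Let $\mu$ be a signed measure on $S$ of total variation $1$, and put $\epsilon_\mu=\|F_{\theta_0}(\cdot+v)\|_{L^2(p)}$. Apply Lemma 7 with $L=\max(1,L_0+D)$, taking for $B$ the ball of Assumption 2(b) shifted by $v$. For every $\delta>0$,

$$\Big|\int t^\sigma d\mu\Big|\le\sup_{\|z\|\le L}|F_\theta(z)|\le C\epsilon_\mu^\alpha\le\delta+C'\delta^{1-1/\alpha}\epsilon_\mu .$$

The right side is the support function, evaluated at $\mu$, of the convex set

$$\Big\{\,g+\mathbb E\big[h(x)K_{\theta_0/\sigma}(\cdot,x+v)\big]\ :\ \|g\|_{C(S)}\le\delta,\ \ \|h\|_{L^2(p)}\le C'\delta^{1-1/\alpha}\Big\}\subset C(S).$$

By the Hahn–Banach theorem, $t^\sigma$ lies in the closure of this set. So some $h$ with $\|h\|_{L^2(p)}\le C'\delta^{1-1/\alpha}$ satisfies $\|\mathbb ER_\sigma(h(x),x)\|_{C(S)}\le2\delta$. With $\delta=n^{-\alpha/2}$, Lemma 6 gives mean squared error $Cn^{-\alpha}$.

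It remains to make the bound uniform in $\theta$ and to select the noise level.

**Discretization.** By Lemma 2, the law of $z$ under any $\theta\in\Theta$ has density at most $p(z)+C\int p(z-v)\,d\Lambda\le C$. Also $\mathbb P[\|z\|>R]\le C/R$.

For $R\ge1$, the points with $\|z\|\le R$ on which $f_\theta$ and $f_{\theta'}$ disagree have volume at most $CR^m\|\theta-\theta'\|$, because $\|w\|$ is bounded below on $\Theta$. In addition, the laws of the perceptions under $\theta$ and $\theta'$ differ by at most $C\|\theta-\theta'\|$ in total variation. Optimizing $R$ gives

$$|\mathrm{Acc}(\theta)-\mathrm{Acc}(\theta')|\le C\|\theta-\theta'\|^{1/(m+1)}.$$

So it suffices to estimate $\mathrm{Acc}$ on an $n^{-(m+1)}$-net of $\Theta$, and to extend the estimate by nearest neighbors.

Take a grid in $\Sigma$ with spacing at most $n^{-3}$. Rounding $\sigma$ to the grid changes the law of the whole sample by $O(n^{-2})$ in total variation, and changes $\mathrm{Acc}$ by $O(n^{-3})$. We may therefore assume that $\sigma$ lies on the grid.

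**Medians.** Except with probability $O(n^{-2})$, both empirical label frequencies are within $C\sqrt{\log n/n}$ of their means. Condition on the labels. Split the records of each label into $\lceil C\log n\rceil$ blocks of equal size, discarding any remainder. Let $\mathrm{Med}(\theta;\tau,\tau')$ be the median of (3) over the blocks.

Put $\epsilon_n=C(\log n/n)^{\alpha/2}$. If $\sigma\in\{\tau,\tau'\}$, Chebyshev's inequality shows that each block estimate is within $\epsilon_n$ of $\mathrm{Acc}(\theta)$ with probability at least $3/4$. The net and the grid have polynomial size. By Hoeffding's inequality and a union bound, except with probability $O(n^{-2})$,

$$|\mathrm{Med}(\theta;\tau,\tau')-\mathrm{Acc}(\theta)|\le\epsilon_n$$

for all net points $\theta$ and all grid pairs that contain $\sigma$.

**Selecting the noise level.** For each net point $\theta$, view $\mathrm{Med}(\theta;\tau,\tau')$ as a matrix indexed by the grid. Choose a row $\hat\tau$ whose entries have the smallest range, and output any entry of that row, clipped to $[0,1]$.

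Row $\sigma$ has range at most $2\epsilon_n$, so row $\hat\tau$ does too. Row $\hat\tau$ also contains the accurate entry $\mathrm{Med}(\theta;\hat\tau,\sigma)$. The output is therefore within $3\epsilon_n$ of $\mathrm{Acc}(\theta)$.

Finally, insert these estimates and the empirical label frequencies into

$$\mathrm{PR}(\theta)=\mathbb P[y=0]\,\mathrm{Acc}_0(\theta)+\mathbb P[y=1]\,\big(1-\mathrm{Acc}_1(\theta)\big).$$

This proves the theorem for large $n$. Enlarging $C$ covers the remaining values. ∎

## Appendix C. Proofs for Section 4

### C.1 Ties have measure zero for linear classifiers

Fix $(x,y)$, and write $u[z]=w\cdot z-b$ for $u=(w,b)$. Let $V(u)$ be the infimum of the cost over points accepted by $f_u$.

Suppose $u$ has two cheapest accepted points $z\ne z'$. Then neither equals $x$, and some rational $\zeta\in\mathbb Q^{m+1}$ satisfies $\zeta[z]>0>\zeta[z']$. For fixed $\zeta$, let $U_\zeta$ be the set of $u$ that have such a pair.

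Suppose that both $u$ and $u+t\zeta$ lie in $U_\zeta$, with $t>0$. The point $z$ for $u$ is strictly accepted by $u+t\zeta$. Moving it slightly toward $x$ shows that $V(u+t\zeta)<V(u)$. In the same way, the point $z'$ for $u+t\zeta$ is strictly accepted by $u$, so $V(u)<V(u+t\zeta)$. This is a contradiction.

Thus $U_\zeta$ meets each line parallel to $\zeta$ at most once, and is a null set. There are countably many $\zeta$. ∎

### C.2 Proof of Theorem 8

The two populations share the base distribution. For almost every $(x,y)$ they also share the conditional law of $z$ under $\theta_0$. Fix such a pair, and let $Q$ be that law restricted to $z\ne x$. Let $\nu=\mathcal N(\theta_0,\sigma^2I)$.

For the first population define

- $W(z)=\mathbb P[\gamma\ge c(x,z)\mid x,y]$, the probability that $z$ is reachable;
- $\pi(u)$, the probability of moving given the perception $u$;
- $Z(u)$, the destination, defined where $\pi(u)>0$.

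Primes denote the same objects for the second population. The measure $Q$ is the image of $\pi\,d\nu$ under $Z$, and also the image of $\pi'd\nu$ under $Z'$.

If $f_u$ rejects $x$ and accepts $z$, then $W'(z)\le\pi'(u)$, with equality at $z=Z'(u)$. Therefore

$$\int\pi'^2\,d\nu=\int W'\,dQ=\int W'(Z(u))\,\pi(u)\,d\nu\le\int\pi'\pi\,d\nu .$$

By symmetry, $\int\pi^2d\nu\le\int\pi\pi'd\nu$. Adding the two inequalities gives $\int(\pi-\pi')^2d\nu\le0$, so $\pi=\pi'$ almost everywhere.

Now integrate the bounded function $\arctan c'(x,\cdot)$ against $Q$ in both ways:

$$\int\big[\arctan c'(x,Z(u))-\arctan c'(x,Z'(u))\big]\,\pi(u)\,d\nu=0 .$$

The bracket is nonnegative, since $Z(u)$ is accepted by $f_u$ and $Z'(u)$ is the $c'$-cheapest accepted point. So it vanishes almost everywhere on $\{\pi>0\}$. Uniqueness of the cheapest point gives $Z=Z'$ almost everywhere on that set.

All the measures $\mathcal N(\theta,\sigma^2I)$ have the same null sets. Hence the conditional law of $z$ given $(x,y)$ is the same in both populations for every $\theta$. ∎

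### C.3 Proof of Proposition 9

Take any base distribution in which label $1$ has positive probability and a positive density $p$. Agents with label $0$ are non-strategic.

**The six costs.** Let $v_1,\dots,v_5\in S$ be the vertices of a regular pentagon $Q_0$, with vertex indices modulo $5$. For $1\le i\le5$, let $Q_i$ be the triangle with vertices $v_i,v_{i+2},v_{i+3}$. All six polygons contain the origin in their interior, so

$$k_i(v)=\min\{t\ge0:v\in tQ_i\}$$

is a valid convex cost. Let $E_{ij}\subset S$ be the arc of directions $e$ for which $v_j$ is the vertex of $Q_i$ maximizing $e\cdot v$. It is empty if $v_j$ is not a vertex of $Q_i$.

An agent with cost $k_i$, direction $e\in E_{ij}$ and gap $g=s-e\cdot x>0$ moves to $x+tv_j$ with $t=g/(e\cdot v_j)$, provided that $t\le\gamma$. Put $H_i(x,t)=\mathbb P[k=k_i,\ \gamma\ge t\mid x,\ y=1]$. Then the density in $t$ of moves to $x+tv_j$ is

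$$\sum_{i=0}^5H_i(x,t)\,I^\theta_{ij}(x,t),\qquad\text{where}\quad I_{ij}^\theta(x,t)=\int_{E_{ij}}(e\cdot v_j)\,K_{\theta/\sigma}(e,x+tv_j)\,de .$$

**A perturbation that $\theta_0$ does not detect.** The $6\times5$ matrix $I^{\theta_0}$ is smooth, and has constant rank on some nonempty open subset of $\mathbb R^2\times(0,1)$. So near some point $(\bar x,\bar t)$ there is a smooth, nowhere vanishing $\lambda(x,t)\in\mathbb R^6$ with

$$\sum_i\lambda_iI^{\theta_0}_{ij}=0\qquad\text{for all }j.$$

**Another classifier detects it.** We claim that at $(\bar x,\bar t)$, the step function $\sum_i\lambda_i\mathbf 1_{E_{ij}}$ is not almost everywhere zero for some $j$. Otherwise its jump at the outer normal of each edge through $v_j$ vanishes, for every $j$.

- The side $v_{i+2}v_{i+3}$ belongs only to $Q_0$ and $Q_i$, so $\lambda_0+\lambda_i=0$.
- The diagonal $v_iv_{i+2}$ belongs only to the triangles $Q_i$ and $Q_{i+2}$, so $\lambda_i+\lambda_{i+2}=0$, with triangle indices taken in $\{1,\dots,5\}$.

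Together these force $\lambda=0$, a contradiction.

Fix such a $j$. By (1), the function $\theta\mapsto\sum_i\lambda_iI^\theta_{ij}(\bar x,\bar t)$ is the Gaussian convolution of a nonzero signed measure of polynomial growth. It is therefore real analytic and not identically zero.

Consider the classifiers that strictly accept $\bar x+\bar tv_j$, and strictly reject $\bar x$ and the other four points $\bar x+\bar tv_l$. They form a nonempty open set. Choose $\theta$ in this set with $\sum_i\lambda_iI^\theta_{ij}(\bar x,\bar t)\neq0$.

**The two populations.** Let $\chi\ge0$ be a nonzero smooth bump function. Choose its support so close to $(\bar x,\bar t)$ that the six decisions above and the sign of $\sum_i\lambda_iI^\theta_{ij}$ are constant on it. For $t\in[0,1]$, let the first population have $H_i=(1-t)/6$ and the second have

$$H_i=(1-t)/6+\delta\chi\lambda_i.$$

For small $\delta>0$ these functions still decrease in $t$ from $1/6$ to $0$, so they define a population.

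The two populations have the same $\mathcal P(\theta_0)$. Under $\theta$, their acceptance rates for label $1$ differ by

$$\delta\iint p(x)\,\chi(x,t)\sum_i\lambda_i(x,t)\,I^\theta_{ij}(x,t)\,dt\,dx\ne0.$$

Hence their performative risks at $\theta$ differ. ∎
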